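# A Short Convergence Proof for the Conic Decomposition Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Barzilai and Ben-Tal gave an algorithm that expands, in a Fourier-type series, the projection of a vector onto a countably generated closed convex cone in a real Hilbert space. We give a simpler proof of their convergence theorem under the same hypotheses: the algorithm starts at the origin and returns to each generator at bounded intervals. One identity shows that the partial sums form a Cauchy sequence. The existence of the projection is not assumed; for these cones it follows from the proof.

**Key Words:** Conic decomposition, Projection on a convex cone, Hilbert space, Non-orthogonal expansion, Cauchy sequence.

## 1. *Introduction*

Let $b$ be an element of a real Hilbert space $H$. Let $z_k$ be the partial sums of its Fourier series in an orthonormal system, and put $y_k=b-z_k$. Then

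$$\|z_k-z_m\|^2=\|y_m\|^2-\|y_k\|^2 \qquad (k\ge m). \tag{1.1}$$

The numbers $\|y_k\|^2$ decrease to a limit, so $\{z_k\}$ is a Cauchy sequence. Only afterwards does one identify its limit as a projection of $b$.

Now let $a_1,a_2,\dots$ be any finite or infinite sequence of unit vectors. Let $C$ be the closure of the set of their finite non-negative combinations, and let

$$C^*=\{y\in H:(y,z)\le 0\text{ for all }z\in C\}.$$

A *conic decomposition* of $b$ is a pair $z^*,y^*$ satisfying

$$b=z^*+y^*,\qquad z^*\in C,\qquad y^*\in C^*,\qquad (y^*,z^*)=0. \tag{1.2}$$

Moreau [5] proved that there is exactly one such pair, for any closed convex cone. Barzilai and Ben-Tal [1, Theorem 4.1] showed that their CD Algorithm produces a series $\sum c_kd_k$ converging in norm to $z^*$.

Their proof, the only earlier one known to us, takes $z^*$ from Moreau's theorem and compares the iterates with it. Since $z^*$ need not be a finite combination of the $a_i$, it must be approximated by one. An asymptotic orthogonality lemma then yields convergence of the even iterates, and a second argument extends this to the whole sequence.

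Several related methods have been studied since. Jones [4] proved convergence of projection pursuit by showing that its residuals form a Cauchy sequence, and we borrow that strategy. The rescaled greedy algorithms of Petrova [6] and of Dereventsov and Temlyakov [2] exploit the exact orthogonality of approximant and residual after a rescaling, as we do. These three works select directions greedily, whereas the CD Algorithm follows a prescribed order. Rusu [7, Proposition 3] treats scaled coordinate descent in an essentially cyclic order, but in finite dimensions and without sign constraints. Hundal and Deutsch [3] handle infinitely many constraints by a different method, Dykstra's algorithm.

Our aim is to show that the classical argument (1.1) works for the CD Algorithm. For odd $k$, the identity acquires just one extra term, $2(y_k,z_m)$. For fixed $m$, the vector $z_m$ is already a finite non-negative combination of the generators, and this makes the extra term non-positive in the limit. Moreau's theorem, the approximation of $z^*$, the asymptotic orthogonality lemma and the second convergence argument all become unnecessary. Neither the projection theorem nor weak compactness is used.

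Section 2 states the algorithm, and Sections 3 and 4 contain the complete proof. The elementary facts (3.2), (3.3) and (4.1) also occur in [1] and are proved afresh here. Section 5 treats subspaces, and Section 6 gives an example concerning the starting point.

## 2. *The Conic Decomposition Algorithm*

Let $\phi(n)$ be the position, counted from the right, of the lowest non-zero binary digit of $n$. Its values are $1,2,1,3,1,2,1,4,\dots$. If there are only finitely many generators, let $\phi$ run through their indices cyclically instead.

**The CD Algorithm** [1]. Start with $z_1=0$ and with coefficients $x_i^1=0$ for all $i$. For $k=1,2,\dots$ set

$$y_k=b-z_k,\qquad z_{k+1}=z_k+c_kd_k, \tag{2.1}$$

where $c_k$, $d_k$ and the new coefficients $x_i^{k+1}$ are chosen as follows.

*For $k$ odd*, the step *visits* the index $i=\phi\big(\frac{k+1}{2}\big)$:

$$d_k=a_i,\qquad c_k=\max\{(y_k,d_k),\,-x_i^k\},\qquad x_i^{k+1}=x_i^k+c_k. \tag{2.2}$$

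The other coefficients are unchanged.

*For $k$ even*, the step rescales $z_k$:

$$d_k=\frac{z_k}{\|z_k\|},\qquad c_k=(y_k,d_k),\qquad x_i^{k+1}=t_kx_i^k\ \text{ for all } i, \tag{2.3}$$

where $t_k=1+c_k/\|z_k\|$. Thus $z_{k+1}=t_kz_k$ and $t_k=(b,z_k)/\|z_k\|^2$. If $z_k=0$, take $d_k=0$, $c_k=0$, and change nothing.

**2.1 Remark.** We use only the following property of the order of visits:

$$\text{for each } i \text{ there is } p_i \text{ such that any } p_i \text{ consecutive steps include a visit to } i. \tag{2.4}$$

The binary rule visits $i$ when $k\equiv 2^i-1 \pmod{2^{i+1}}$, so $p_i=2^{i+1}$ will do. The cyclic rule on $n$ generators allows $p_i=2n$.

## 3. *Properties of the CD Algorithm*

One lemma collects what is needed about a single step.

**Lemma 3.1.** *For every $k$,*

$$(y_{k+1},d_k)\le 0,\quad\text{and}\quad (y_k,z_k)=0\ \text{ if } k \text{ is odd}; \tag{3.1}$$

$$z_k=\sum_i x_i^ka_i,\quad\text{a finite sum with all } x_i^k\ge 0; \tag{3.2}$$

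$$\|y_{k+1}\|^2+c_k^2\le\|y_k\|^2. \tag{3.3}$$

*Proof.* Put $r_k=(y_{k+1},d_k)=(y_k,d_k)-c_k$. By the choice of $c_k$, we have $r_k=0$ except possibly at an odd step with $c_k=-x_i^k$, where $r_k\le0$. After an even step, $z_{k+1}$ is a multiple of $d_k$ and hence orthogonal to $y_{k+1}$. Since also $z_1=0$, this proves (3.1).

We prove the rest by induction, (3.2) being clear for $k=1$. Assume (3.2) for $k$ and (3.3) for all smaller indices. Since the $x_i^k$ are non-negative, $c_kr_k\ge0$. Hence

$$\|y_k\|^2=\|y_{k+1}+c_kd_k\|^2=\|y_{k+1}\|^2+2c_kr_k+c_k^2$$

gives (3.3) for $k$. An odd step preserves (3.2) because $c_k\ge -x_i^k$. An even step preserves it because $\|b-z_k\|\le\|y_1\|=\|b\|$ forces $(b,z_k)\ge0$, so the factor $t_k$ is non-negative. □

## 4. *Convergence of the CD Algorithm*

**4.1 Convergence Theorem.** *Let $b\in H$, and run the CD Algorithm with the order of visits given by $\phi$, or with any order satisfying (2.4). Then $z_k$ and $y_k$ converge in norm, and their limits $z^*,y^*$ form the unique conic decomposition (1.2) of $b$. In particular, $z^*=\sum_{k=1}^\infty c_kd_k$.*

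*Proof.* By (3.3), $\|y_k\|^2$ decreases to a limit $L$, and $c_k\to0$.

Fix $i$. For $k>p_i$, some step $j$ with $k-p_i\le j<k$ visits $i$, and $(y_{j+1},a_i)\le0$ by (3.1). Thus

$$(y_k,a_i)\le\|y_k-y_{j+1}\|\le|c_{k-p_i}|+\dots+|c_{k-1}|,$$

and therefore

$$\limsup_{k\to\infty}\,(y_k,a_i)\le0\qquad\text{for every } i. \tag{4.1}$$

By (3.2), it follows that $\limsup_k\,(y_k,z_m)\le0$ for every fixed $m$.

For odd $k$ we have $(y_k,z_k)=0$. Taking squared norms in $y_m=y_k+(z_k-z_m)$ therefore gives

$$\|z_k-z_m\|^2=\|y_m\|^2-\|y_k\|^2+2(y_k,z_m). \tag{4.2}$$

Consequently, for every $m$, odd or even,

$$\limsup_{k\to\infty,\ k\text{ odd}}\|z_k-z_m\|\le\delta_m:=\big(\|y_m\|^2-L\big)^{1/2}.$$

The triangle inequality now gives $\|z_m-z_n\|\le\delta_m+\delta_n$ for all $m,n$. Since $\delta_m\to0$, the whole sequence $\{z_k\}$ is Cauchy.

Let $z^*$ be its limit and put $y^*=b-z^*$. Then $z^*\in C$ by (3.2), and $(y^*,z^*)=0$ by (3.1). By (4.1), $(y^*,a_i)\le0$ for all $i$, so $y^*\in C^*$. This is (1.2). If $z,y$ is any conic decomposition of $b$, then

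$$\|z-z^*\|^2=(z-z^*,\,y^*-y)=(z,y^*)+(z^*,y)\le0,$$

which proves uniqueness. □

### 4.2 *Remarks*

The theorem of [1] is now proved. The rest of the paper records consequences and variants.

**(a) Bessel's inequality.** Summing (3.3) gives $\sum c_k^2\le\|b\|^2-\|y^*\|^2=\|z^*\|^2$.

**(b) Unbounded intervals between visits.** The proof needs (4.1) only along one sequence of odd $k$, common to all $i$. This allows (2.4) to be relaxed by the Cauchy–Schwarz device used for quasi-cyclic orders; see Tseng [8].

Let $1=k_0<k_1<\cdots$ be odd integers, and let $B_n=\{k_{n-1},\dots,k_n-1\}$. Suppose that $\sum 1/|B_n|=\infty$ and that each index is visited in all but finitely many of the blocks $B_n$. With $s_n=\sum_{j\in B_n}|c_j|$, we have

$$\sum_n \frac{s_n^2}{|B_n|}\le\sum_jc_j^2<\infty,$$

so $s_n\to0$ along a subsequence. As in the proof of (4.1), for each $i$ we have $(y_{k_n},a_i)\le s_n$ for all large $n$. The conclusion of Theorem 4.1 follows. This covers the order $1;\ 1,2;\ 1,2,3;\ \dots$, which violates (2.4).

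**(c) Other starting points.** The conclusion of Theorem 4.1 holds for any $z_1\in C$, provided the even steps use

$$c_k=\max\{(y_k,d_k),\,-\|z_k\|\}. \tag{4.3}$$

Here the initial coefficients may come from any representation $z_1=u+\sum x_i^1a_i$ in which $u\in C$ and the sum is finite with non-negative coefficients. One choice is $u=z_1$ and $x_i^1=0$ for all $i$.

Indeed, (4.3) makes $1+c_k/\|z_k\|$ non-negative, so (3.2) holds with a non-negative multiple of $u$ added to the sum. When the new bound is active, $c_k\le0$, $r_k\le0$ and $z_{k+1}=0$. Hence (3.1) and (3.3) persist, with orthogonality from $k=3$ on. Since $\{y_k\}$ is bounded, (4.1) also implies $\limsup_k(y_k,u)\le0$. The proof of Theorem 4.1 then applies unchanged.

If $\|b-z_1\|\le\|b\|$, then $(b,z_k)\ge0$ throughout, and (4.3) coincides with the original rule.

## 5. *The Subspace Case*

Let $M$ be the closed linear span of the $a_i$. Following [1, Section 5], drop the coefficients $x_i^k$ and take $c_k=(y_k,d_k)$ at every step.

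**Proposition 5.1.** *For this version, with $z_1=0$ and an order satisfying (2.4), $z_k$ converges in norm to the orthogonal projection $z^*$ of $b$ onto $M$, and $\sum c_k^2=\|z^*\|^2$. In particular, $\sum c_k^2=\|b\|^2$ if and only if $b\in M$.*

*Proof.* Now $r_k=0$ for every $k$, so (3.1) and (3.3) hold with equality. The estimate preceding (4.1) bounds $|(y_k,a_i)|$, which therefore tends to zero. Each $z_m$ is a finite linear combination of the $a_i$, so $(y_k,z_m)\to0$. As before, (4.2) shows that $z_k$ converges to some $z^*\in M$. The vector $y^*=b-z^*$ is orthogonal to every $a_i$, hence to $M$. Summing the equalities (3.3) gives $\sum c_k^2=\|b\|^2-\|y^*\|^2=\|z^*\|^2$. □

## 6. *An Example*

Remark 4.2(a) of [1] states that the starting point may be any element of $C$. That remark needs a proviso such as the one in our Remark 4.2(c).

Let $a_1,a_2$ be the standard basis of $\mathbb R^2$, and let $b=-a_2$, so that $z^*=0$. Run the original rules from $z_1=a_2$. Then $c_1=0$ and $c_2=-2$, so $z_3=b\notin C$.

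If the initial coefficients are left at zero, every later $c_k$ vanishes, and the iterates stay at the wrong point. If they are taken to be those of $z_1$, then $x_2^3=-1$, so the non-negativity used in both proofs fails. With (4.3), one obtains $z_3=0=z^*$.

## References

1. Barzilai, J., and Ben-Tal, A., "A Non-Orthogonal Fourier Expansion for Conic Decomposition", Research Report CCS 380, Center for Cybernetic Studies, The University of Texas at Austin, revised September 1980.

2. Dereventsov, A.V., and Temlyakov, V.N., "A Unified Way of Analyzing Some Greedy Algorithms", arXiv:1801.06198, 2018.

3. Hundal, H., and Deutsch, F., "Two Generalizations of Dykstra's Cyclic Projections Algorithm", *Mathematical Programming*, 77, 1997, pp. 335–355.

4. Jones, L.K., "On a Conjecture of Huber Concerning the Convergence of Projection Pursuit Regression", *Annals of Statistics*, 15, 1987, pp. 880–882.

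5. Moreau, J.J., "Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires", *C.R. Acad. Sci. Paris*, 255, 1962, pp. 238–240.

6. Petrova, G., "Rescaled Pure Greedy Algorithm for Hilbert and Banach Spaces", arXiv:1505.03604, 2015.

7. Rusu, C., "Scaled Coordinate Descent for Convex Quadratic Programs", arXiv:2611.34123, 2026.

8. Tseng, P., "Successive Projection under a Quasi-Cyclic Order", Report LIDS-P-1938, Massachusetts Institute of Technology, 1990.
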